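\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\TAC}{TAC}
\DeclareMathOperator{\DE}{DE}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Asymptotically Optimal Rebalancing Frequencies:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekren, Liu, and Muhle-Karbe found the asymptotically optimal time-based rebalancing rule for many assets with small proportional transaction costs. We give a short proof of its optimality and of the formula for its cost under their assumptions: bounded smooth coefficients, uniform ellipticity, a long-only Merton portfolio, and a nondegeneracy condition. The proof rests on one estimate for a single trading period, obtained from It\^o's isometry. Their theorem also states a cost formula for every admissible rule. We show by a counterexample that this clause is false as stated. We prove that the formula is always a lower bound, and that it is exact if and only if long waiting periods contribute negligibly.
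\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 91G10, 91G80.

\noindent\textbf{JEL Classification:} G11.

\noindent\textbf{Keywords:} transaction costs, time-based rebalancing, discretization error, multiple assets

\section{Introduction}

An investor who pays for each trade cannot keep her portfolio at its frictionless optimum, and must decide how long to let it drift. With proportional costs, the best policy waits until the portfolio reaches the boundary of a no-trade region \cite{DN,JS}. For several risky assets, finding this region is a free boundary problem even in the small-cost limit \cite{PST}. Trading by the calendar is far more tractable; see \cite{KL,FMZZ} for growth-optimal portfolios.

Ekren, Liu, and Muhle-Karbe \cite{ELM} study calendar trading in a multidimensional diffusion model with bounded smooth coefficients, uniformly elliptic covariances, and a long-only frictionless optimizer. For a transaction cost $\vep$, a trade at time $t$ is followed by a pause of length $\vep^{2/3}A_t$. Under a nondegeneracy condition, their main result \cite[Theorem 3.4]{ELM} gives the leading-order cost of a rule $A$, the optimal rule $A^*$, and the minimal cost.\footnote{All references to \cite{ELM} are to the arXiv version dated May 24, 2017.} Their proof, the only one we know of, uses the implicit function theorem for Lipschitz maps, the Burkholder--Davis--Gundy inequality, and Kolmogorov's continuity criterion.

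The present note gives a shorter proof that needs none of these tools. The idea is to normalize the conditional expected costs of each trading period by the appropriate power of that period's \emph{own} length. This simplifies the argument in three ways.

First, the normalized costs are bounded by a constant, however long the period is. The total cost is an integral of these bounded quantities against powers of the waiting time, so the limit follows from dominated convergence. No sums of remainders have to be compared with powers of $\vep$.

Second, it now suffices that the portfolio weights approach their target at each fixed time. This can be read off the formula for a buy-and-hold portfolio. It replaces the fourth-moment bounds and H\"older constants by which \cite{ELM} control the maximal displacement.

Third, one estimate covers both parts of the cost. Applied to the displacement from the target, it gives the transaction costs. Applied to the displacement multiplied by the volatility matrix, it gives the discretization error.

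We obtain the optimality of $A^*$ among all admissible rules, and its cost, under exactly the hypotheses of \cite{ELM}. The remaining clause of their theorem, the cost formula for an \emph{arbitrary} admissible rule, cannot be proved as stated: it fails already in the Black--Scholes model. We show that the formula is always a lower bound and characterize the rules for which it is exact. These include all rules with an integrable supremum, and in particular $A^*$.

The model, the formulas, the approximation of the displacement by a Brownian increment, and the final pointwise optimization with its admissibility check are due to \cite{ELM}. Controlling a frozen diffusion coefficient by It\^o's isometry and bounded convergence is a standard device in the theory of power variations \cite{BGJPS,Jacod,JP}; see \cite{HJY} for irregular sampling times. Uniform integrability conditions related to our criterion are imposed by Fukasawa \cite{Fukasawa} and by Ando and Fukasawa \cite{AF} in their work on efficient discretization. In a different setting, Guo \cite[Proposition 3.3]{Guo} also uses an overly long sampling interval to show that a limit theorem can fail. Our proofs use no result from these papers.

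Section~\ref{sec:model} recalls the model, and Section~\ref{sec:main} states the one-period estimate and the theorem. Section~\ref{sec:examples} presents the counterexample and restates our criterion in terms of the trading times. The proofs are in Appendix~\ref{sec:proofs}; the entire proof of the theorem occupies Sections~\ref{ss:dynamics}--\ref{ss:theorem}.

\paragraph{Notation} We write $|x|$ for the Euclidean norm of a vector and $|x|_1=\sum_i|x^i|$. For a matrix $\theta$ with rows $\theta^i$, we set $\|\theta\|_{2,1}=\sum_i|\theta^i|$ and $\|\theta\|_F^2=\sum_i|\theta^i|^2$. The letters $c$ and $C$ denote positive constants that depend only on the market, the risk aversion, and the horizon $T$; their values may change between occurrences. Suprema and infima of processes are taken over $[0,T]$. Convergence \emph{in measure} refers to $dt\otimes\PP$ on $[0,T)\times\Omega$. Recall that the dominated convergence theorem holds for this mode of convergence.

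\section{Model}\label{sec:model}

The setting and the assumptions are those of \cite[Section 2]{ELM}.

\subsection{Market}

Let $B$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\F,(\F_t),\PP)$. There is a safe asset $S^0\equiv1$. The $m$ risky assets and the $\R^p$-valued state variable $Y$ follow
\[
\frac{dS^i_t}{S^i_t}=\mu^i(Y_t)\,dt+\sigma^i(Y_t)\,dB_t,\qquad dY_t=b(Y_t)\,dt+g(Y_t)\,dB_t,
\]
where $\sigma^i$ is the $i$-th row of the $m\times d$ matrix $\sigma$. We abbreviate $\mu(Y_t)$ to $\mu_t$, and likewise for other functions of the state.

\begin{assumption}\label{ass:1}
On the support of $Y$, the functions $\mu,\sigma,b,g$ are of class $C^2$ and are bounded together with their first two derivatives. The matrix $\Sigma=\sigma\sigma^\top$ is uniformly elliptic there.
\end{assumption}

\subsection{Frictionless Optimization}

An investor with risk aversion $\gamma>0$ ranks wealth processes $V$ by the local mean-variance criterion
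\begin{equation}\label{eq:criterion}
\frac1T\,\E\left[\int_0^T\frac{dV_t}{V_{t-}}-\frac\gamma2\int_0^T\frac{d[V]_t}{V_{t-}^2}\right].
\end{equation}
Without costs, her optimal risky weights form the \emph{Merton portfolio} $w^*=\Sigma^{-1}\mu/\gamma$. The corresponding safe weight is $w^{*,0}=1-\sum_{i=1}^m w^{*,i}$.

\begin{assumption}\label{ass:2}
The Merton weights satisfy $w^{*,i}_t\in[0,1)$ for $i=0,\ldots,m$.
\end{assumption}

By Assumption~\ref{ass:1} and It\^o's formula, $w^*_t$ and $\sigma_t$ are bounded It\^o processes with bounded continuous coefficients. Let $\tilde\sigma=(\nabla w^*)g$ be the diffusion matrix of $w^*$, and let $\beta$ be the $m\times d$ matrix with rows
\begin{equation}\label{eq:beta}
\beta^i_t=\tilde\sigma^i_t-w^{*,i}_t\Big(\sigma^i_t-\sum_{k=1}^m w^{*,k}_t\sigma^k_t\Big).
\end{equation}
The results are expressed through the bounded continuous processes
\[
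a_t=\sqrt{2/\pi}\,\|\beta_t\|_{2,1},\qquad q_t=\tr\big(\beta_t^\top\Sigma_t\beta_t\big)=\|\sigma_t^\top\beta_t\|_F^2 .
\]

\subsection{Introducing Transaction Costs}

Trades now incur a proportional cost $\vep\in(0,1/3)$. We write $h=\vep^{2/3}$ throughout.

\begin{definition}\label{def:rule}
A positive, continuous, adapted process $A$ is called a \emph{discretization rule} if
\begin{equation}\label{eq:adm}
\E\left[\int_0^TA_t\,dt\right]<\infty\quad\text{and}\quad\E\left[\frac1{\inf A}\right]<\infty .
\end{equation}
It generates the times $\tau_0=0$ and $\tau_{j+1}=(\tau_j+hA_{\tau_j})\wedge T$. Rebalancing takes place at $\tau_1,\ldots,\tau_N$, where $N=\max\{j:\tau_j<T\}$.
\end{definition}

The \emph{trading periods} $I_j=[\tau_j,\tau_{j+1})$, $0\le j\le N$, partition $[0,T)$. The length $\delta_j=\tau_{j+1}-\tau_j$ is $\F_{\tau_j}$-measurable, and so is the event $\{j<N\}=\{\tau_{j+1}<T\}$. We write $\E_j$ for the conditional expectation given $\F_{\tau_j}$. Statements about period $j$ are understood on the event $\{j\le N\}\in\F_{\tau_j}$.

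The investor starts each period with the Merton weights and keeps her numbers of shares fixed until it ends. Her weights are therefore
\begin{equation}\label{eq:buyhold}
w^{\vep,i}_t=\frac{w^{*,i}_{\tau_j}\,S^i_t/S^i_{\tau_j}}{\sum_{k=0}^m w^{*,k}_{\tau_j}\,S^k_t/S^k_{\tau_j}},\qquad t\in I_j,\quad i=1,\ldots,m.
\end{equation}
We call $D=w^*-w^\vep$ the \emph{displacement}. At time $\tau_j$, the vector $\Delta L_{\tau_j}$ of traded wealth fractions restores the Merton weights after costs have been paid:\footnote{Since $|w^*|_1\le1$, the contraction principle gives a unique solution. By \eqref{eq:trade} below, $|\Delta L_{\tau_j}|_1\le2/(1-\vep)<3$, so wealth stays positive.}
\begin{equation}\label{eq:rebalance}
w^\vep_{\tau_j-}+\Delta L_{\tau_j}=\big(1-\vep|\Delta L_{\tau_j}|_1\big)\,w^*_{\tau_j}.
\end{equation}
The \emph{transaction costs} and the \emph{discretization error} of the rule are
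\[
\TAC(A)=\vep\sum_{j=1}^N|\Delta L_{\tau_j}|_1,\qquad \DE(A)=\int_0^TD_t^\top\Sigma_tD_t\,dt=\int_0^T|\sigma_t^\top D_t|^2\,dt .
\]
Their weighted sum measures the loss in \eqref{eq:criterion} relative to the frictionless optimum.\footnote{Completing the square shows that this loss equals $T^{-1}\E[\TAC(A)+\frac\gamma2\DE(A)+\frac\gamma2\vep^2\sum_j|\Delta L_{\tau_j}|_1^2]$. The last term is at most $\frac32\gamma\vep\TAC(A)$. This only motivates Definition~\ref{def:opt} and is not used below.}

\section{Main Results}\label{sec:main}

Over a period of length $\delta$, the displacement grows to size $\sqrt\delta$, and the discretization error to size $\delta^2$. We therefore define two step processes by
\[
U^\vep_t=\frac1{\sqrt{\delta_j}}\,\E_j\Big[|D_{\tau_{j+1}-}|_1\Big],\qquad
W^\vep_t=\frac1{\delta_j^2}\,\E_j\left[\int_{I_j}|\sigma_s^\top D_s|^2\,ds\right],\qquad t\in I_j .
\]

\begin{lemma}\label{lem:period}
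Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $A$ be a discretization rule. Then $0\le U^\vep,W^\vep\le C$, and
\[
U^\vep\to a,\qquad W^\vep\to q/2\qquad\text{in measure as }\vep\downarrow0.
\]
\end{lemma}

\begin{proof}
See Section~\ref{ss:lemma}.
\end{proof}

The limit that defines the total cost in \cite[Definition 3.3]{ELM} is not known to exist in advance. We therefore ask an optimal rule to beat the lower limit of every competitor, which implies optimality in their sense.

\begin{definition}\label{def:opt}
Set
\[
\TC^\vep(A)=\vep^{-2/3}\,\E\Big[\TAC(A)+\frac\gamma2\DE(A)\Big].
\]
The \emph{total cost} is $\TC(A)=\lim_{\vep\downarrow0}\TC^\vep(A)$, when this limit exists. A discretization rule $A^*$ is \emph{asymptotically optimal} if $\TC(A^*)$ exists and $\TC(A^*)\le\liminf_{\vep\downarrow0}\TC^\vep(A)$ for every discretization rule $A$.
\end{definition}

The expression for the total cost in \cite{ELM} is
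\[
J(A)=\E\left[\int_0^T\Big(\frac\gamma4\,q_tA_t+\frac{a_t}{\sqrt{A_t}}\Big)dt\right],
\]
which is finite by \eqref{eq:adm}. To say when it is correct, we measure the error accrued in long periods:
\[
\DE_K(A)=\sum_{j=0}^N\one_{\{\delta_j>Kh\}}\int_{I_j}|\sigma_t^\top D_t|^2\,dt,\qquad
\Lambda(A)=\lim_{K\uparrow\infty}\limsup_{\vep\downarrow0}\frac{\E[\DE_K(A)]}{h}\in[0,\infty].
\]
The limit in $K$ exists by monotonicity.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold.
\begin{enumerate}
\item[(i)] Every discretization rule $A$ satisfies
\begin{equation}\label{eq:cost}
J(A)\le\liminf_{\vep\downarrow0}\TC^\vep(A)\le\limsup_{\vep\downarrow0}\TC^\vep(A)=J(A)+\frac\gamma2\Lambda(A).
\end{equation}
Thus $\TC(A)=J(A)$ if and only if $\Lambda(A)=0$. This is the case whenever $\E[\sup A]<\infty$.
\item[(ii)] Suppose in addition that
\begin{equation}\label{eq:nondeg}
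\E\left[\frac1{\inf\|\beta\|_{2,1}^{2/3}}\right]<\infty .
\end{equation}
Then
\[
A^*_t=\left(\frac{\sqrt{2/\pi}\,\|\beta_t\|_{2,1}}{\frac\gamma2\tr(\beta_t^\top\Sigma_t\beta_t)}\right)^{2/3}
\]
is an asymptotically optimal discretization rule, and
\begin{equation}\label{eq:mincost}
\TC(A^*)=\frac32\,\E\left[\int_0^T\Big(\sqrt{2/\pi}\,\|\beta_t\|_{2,1}\Big)^{2/3}\Big(\frac\gamma2\tr(\beta_t^\top\Sigma_t\beta_t)\Big)^{1/3}dt\right].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{ss:theorem}.
\end{proof}

Part (ii) consists of assertions (3.9) and (3.10) of \cite[Theorem 3.4]{ELM}, with the same hypotheses and the same class of competing rules. Their assertion (3.8) is that $\TC(A)=J(A)$ for every discretization rule. Part (i) establishes this identity for all rules for which it is true, and the next section shows that there are others.

\section{Examples and Implications}\label{sec:examples}

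Nothing in this section is needed for the proof of Theorem~\ref{thm:main}.

\subsection{A Counterexample in the Black--Scholes Model}

The first condition in \eqref{eq:adm} allows $A$ to have tall, thin spikes. They add little to $J(A)$, but a trade that falls on one is followed by a long pause.

\begin{proposition}\label{prop:counter}
Let $m=d=1$ and $T=3$, and let $\mu,\sigma$ be constants with $0<\mu<\gamma\sigma^2$. Let $M$ be a function of $B_1$ with $\PP(M=4^k)=2^{-k}$ for $k\ge1$, and set
\[
A_t=1+M\big(1-|M(t-1)-1|\big)^+ .
\]
Then Assumptions~\ref{ass:1} and~\ref{ass:2} and Condition~\eqref{eq:nondeg} hold, and $A$ is a discretization rule. However,
\[
J(A)<\infty=\limsup_{\vep\downarrow0}\TC^\vep(A).
\]
\end{proposition}

\begin{proof}
See Section~\ref{ss:props}.
\end{proof}

The example contradicts formula (3.8) of \cite{ELM}, and also their expansion (3.6) of the discretization error. One step that it invalidates is the last one in their Section A.3, where dominated convergence is applied to Riemann sums of $qA$. These sums are dominated by a multiple of $\sup A$, but \eqref{eq:adm} does not make this supremum integrable.

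\subsection{A Criterion in Terms of the Trading Times}

The condition $\Lambda(A)=0$ can be checked without reference to the portfolio, through a Lindeberg-type condition on the waiting times.

\begin{proposition}\label{prop:grid}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and let $A$ be a discretization rule. Then $\TC(A)=J(A)$ if
\begin{equation}\label{eq:lindeberg}
\lim_{K\uparrow\infty}\limsup_{\vep\downarrow0}\frac1h\,\E\left[\sum_{j=0}^N\delta_j^2\,\one_{\{\delta_j>Kh\}}\right]=0 .
\end{equation}
If $\|\beta\|_{2,1}$ is bounded below by a positive constant, then \eqref{eq:lindeberg} is also necessary.
\end{proposition}

\begin{proof}
See Section~\ref{ss:props}.
\end{proof}

\appendix

\section{Proofs}\label{sec:proofs}

Assumptions~\ref{ass:1} and~\ref{ass:2} are in force, and $A$ is a discretization rule. For $t\in I_j$, write $\eta(t)=\tau_j$ for the start of the current period and $A^\vep_t=\delta_j/h$ for its rescaled length. Then $A^\vep_t\le A_{\eta(t)}$, with equality for $t<\tau_N$. Every period has length at most $h\sup A$. Hence, path by path and for every $t<T$,
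\begin{equation}\label{eq:pathwise}
\eta(t)\to t,\qquad\tau_N\to T,\qquad A^\vep_t\to A_t,\qquad D_t\to0\qquad\text{as }\vep\downarrow0 .
\end{equation}
The last limit follows from \eqref{eq:buyhold}, because $w^*$ is continuous and $S$ is continuous and positive.

\subsection{Portfolio Dynamics}\label{ss:dynamics}

\begin{lemma}\label{lem:dynamics}
Let $(X,\theta)$ be either $(D,\beta)$ or $(\sigma^\top D,\sigma^\top\beta)$. Then
\[
X_t=\int_{\tau_j}^t\Theta_s\,ds+\int_{\tau_j}^t\Gamma_s\,dB_s,\qquad t\in I_j,
\]
where $|\Theta|+\|\Gamma\|_F\le C$ and $\|\Gamma-\theta\|_F\le C|D|$.
\end{lemma}

\begin{proof}
In both cases $X_{\tau_j}=0$. By Assumption~\ref{ass:2}, the weights \eqref{eq:buyhold} lie in $[0,1]$. With $\hat\mu=\sum_{k=1}^mw^{\vep,k}\mu^k$ and $\hat\sigma=\sum_{k=1}^mw^{\vep,k}\sigma^k$, It\^o's formula gives, on $I_j$,
\[
dw^{\vep,i}_t=w^{\vep,i}_t\big(\mu^i_t-\hat\mu_t-(\sigma^i_t-\hat\sigma_t)\hat\sigma_t^\top\big)\,dt+w^{\vep,i}_t(\sigma^i_t-\hat\sigma_t)\,dB_t .
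\]
So $D$ is bounded and has bounded coefficients. Its diffusion matrix $\Gamma^D$ is given by \eqref{eq:beta} with $w^\vep$ in place of $w^*$. That expression is a polynomial in the weights with bounded coefficients, whence $\|\Gamma^D-\beta\|_F\le C|D|$.

The process $\sigma$ is also bounded with bounded coefficients. By the product rule, the same holds for $\sigma^\top D$, and its diffusion matrix differs from $\sigma^\top\Gamma^D$ by at most $C|D|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:period}}\label{ss:lemma}

Take either pair $(X,\theta)$ from Lemma~\ref{lem:dynamics}. On $I_j$, compare $X$ with $G_t=\theta_{\tau_j}(B_t-B_{\tau_j})$. Given $\F_{\tau_j}$, the quantities $\theta_{\tau_j}$ and $\delta_j$ are known, and $B_{\tau_j+\cdot}-B_{\tau_j}$ is a Brownian motion. Therefore
\begin{equation}\label{eq:gauss}
\E_j\Big[|G_{\tau_{j+1}-}|_1\Big]=\sqrt{2\delta_j/\pi}\;\|\theta_{\tau_j}\|_{2,1},\qquad
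\E_j\left[\int_{I_j}|G_s|^2ds\right]=\frac{\delta_j^2}2\,\|\theta_{\tau_j}\|_F^2 .
\end{equation}
For $0<u\le\delta_j$, the bound on the drift and It\^o's isometry give
\begin{equation}\label{eq:isometry}
\E_j\Big[|(X-G)_{(\tau_j+u)-}|^2\Big]\le C\delta_j^2+2\,\E_j\left[\int_{I_j}\|\Gamma_s-\theta_{\tau_j}\|_F^2\,ds\right]=:\delta_jr_j^2,
\end{equation}
where $0\le r_j\le C$ because $\delta_j\le T$. The step process with value $r_j$ on $I_j$ tends to zero in $L^2(dt\otimes\PP)$. Indeed,
\[
\E\left[\sum_{j=0}^N\delta_jr_j^2\right]=\E\left[\int_0^T\Big(ChA^\vep_t+2\|\Gamma_t-\theta_{\eta(t)}\|_F^2\Big)dt\right].
\]
The integrand is bounded, as $hA^\vep\le T$. It tends to zero by \eqref{eq:pathwise}, the bound $\|\Gamma-\theta\|_F\le C|D|$, and the continuity of $\theta$.

Now let $t\in I_j$. For $X=D$, use \eqref{eq:isometry} at $u=\delta_j$, the Cauchy--Schwarz inequality, and the first identity in \eqref{eq:gauss}. For $X=\sigma^\top D$, integrate \eqref{eq:isometry} over $u$, and use the triangle inequality for the conditional $L^2$ norm and the second identity in \eqref{eq:gauss}. With the respective $r_j$, this yields
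\[
\big|U^\vep_t-a_{\eta(t)}\big|\le\sqrt m\,r_j,\qquad\Big|\sqrt{W^\vep_t}-\sqrt{q_{\eta(t)}/2}\Big|\le r_j .
\]
Since $a$ and $q$ are bounded and continuous, the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:theorem}

\emph{Step 1: Transaction Costs.} Equation \eqref{eq:rebalance} says that $D_{\tau_j-}=\Delta L_{\tau_j}+\vep|\Delta L_{\tau_j}|_1w^*_{\tau_j}$. As $|w^*|_1\le1$, the triangle inequality gives
\begin{equation}\label{eq:trade}
(1-\vep)|\Delta L_{\tau_j}|_1\le|D_{\tau_j-}|_1\le(1+\vep)|\Delta L_{\tau_j}|_1 .
\end{equation}
So, up to a factor that tends to one, $\E[\TAC(A)]/h$ equals
\[
\sqrt h\;\E\left[\sum_{j<N}|D_{\tau_{j+1}-}|_1\right]
=\E\left[\sum_{j<N}\sqrt{h\delta_j}\;U^\vep_{\tau_j}\right]
=\E\left[\int_0^{\tau_N}\frac{U^\vep_t}{\sqrt{A^\vep_t}}\,dt\right]
\longrightarrow\E\left[\int_0^T\frac{a_t}{\sqrt{A_t}}\,dt\right].
\]
The first equality uses $\{j<N\}\in\F_{\tau_j}$. The limit follows from Lemma~\ref{lem:period}, \eqref{eq:pathwise}, and dominated convergence, with the bound $C(\inf A)^{-1/2}$, which is integrable by \eqref{eq:adm}.

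\medskip
\noindent\emph{Step 2: Discretization Error.} The conditional expected error in period $j$ is $\delta_j^2W^\vep_{\tau_j}=h\int_{I_j}W^\vep_tA^\vep_t\,dt$. Since $\delta_j$ is $\F_{\tau_j}$-measurable, we can sum over long and short periods separately:
\begin{align}
\frac{\E[\DE_K(A)]}h&=\E\left[\int_0^TW^\vep_tA^\vep_t\one_{\{A^\vep_t>K\}}\,dt\right]\le C\,\E\big[\one_{\{\sup A>K\}}\sup A\big],\label{eq:long}\\
\frac{\E[\DE(A)-\DE_K(A)]}h&=\E\left[\int_0^TW^\vep_tA^\vep_t\one_{\{A^\vep_t\le K\}}\,dt\right]\longrightarrow\E\left[\int_0^T\frac{q_t}2A_t\one_{\{A_t\le K\}}\,dt\right].\notag
\end{align}
The limit holds by Lemma~\ref{lem:period}, \eqref{eq:pathwise}, and bounded convergence whenever $\{A=K\}$ is a $dt\otimes\PP$-null set. This excludes at most countably many $K$. For all other $K$, adding Step~1 gives
\[
\TC^\vep(A)=J_K+\frac\gamma2\,\frac{\E[\DE_K(A)]}h+o(1),
\]
with constants $J_K$ that increase to $J(A)$ as $K\uparrow\infty$. Take the lower and upper limits in $\vep$, and then let $K\uparrow\infty$. As $\DE_K(A)\ge0$, we obtain \eqref{eq:cost}. If $\E[\sup A]<\infty$, then \eqref{eq:long} gives $\Lambda(A)=0$. This proves (i).

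\medskip
\noindent\emph{Step 3: Optimization.} By \eqref{eq:nondeg}, almost surely $\beta$ does not vanish on $[0,T]$. So $A^*=(2a/(\gamma q))^{2/3}$ is positive, continuous, and adapted. As $\Sigma$ is bounded and uniformly elliptic, $c\|\beta\|_{2,1}^2\le q\le C\|\beta\|_{2,1}^2$. Since $\beta$ is bounded, it follows that
\[
c\le A^*_t\le C\|\beta_t\|_{2,1}^{-2/3}.
\]
Thus $\E[\sup A^*]<\infty$ by \eqref{eq:nondeg}. Hence $A^*$ is a discretization rule, and $\TC(A^*)=J(A^*)$ by (i). For $x>0$, the inequality of arithmetic and geometric means gives
\[
\frac\gamma4q_tx+\frac{a_t}{2\sqrt x}+\frac{a_t}{2\sqrt x}\ \ge\ \frac32\,a_t^{2/3}\Big(\frac\gamma2q_t\Big)^{1/3},
\]
with equality at $x=A^*_t$. So $J(A^*)$ is the right-hand side of \eqref{eq:mincost}, and every discretization rule $A$ satisfies $J(A^*)\le J(A)\le\liminf_{\vep\downarrow0}\TC^\vep(A)$. This proves (ii).\qed

\subsection{Proofs of Propositions~\ref{prop:counter} and~\ref{prop:grid}}\label{ss:props}

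\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Here $w^*\in(0,1)$ and $\beta=-\sigma w^*(1-w^*)\ne0$ are constant, so the assumptions hold. The process $A$ is continuous, and it is adapted because it equals one on $[0,1]$. Its spike is a triangle of height $M$ over $[1,1+2/M]$, with area one. Thus $A\ge1$ and $\int_0^3A_t\,dt=4$. So $A$ is a discretization rule, and $J(A)<\infty$.

Let $n=4^k$ and $\vep=8^{-k}$, so that $h=1/n$. Then $\tau_j=j/n$ for all $j\le n+1$. On $\{M=n\}$, the trade at $t_n=1+1/n$ falls on the peak, where $A_{t_n}=1+n$. On this event there is therefore no trade in $(t_n,t_n+1]\subset[0,3]$, and \eqref{eq:buyhold} gives
\[
\DE(A)\ge Z_n:=\sigma^2\int_0^1\left(w^*-\frac{w^*R_u}{1-w^*+w^*R_u}\right)^2du,\qquad R_u=\frac{S^1_{t_n+u}}{S^1_{t_n}} .
\]
The variable $Z_n$ is independent of $M$, and its law does not depend on $n$. It is almost surely positive, because the integrand vanishes only where $R_u=1$. Consequently,
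\[
\frac{\E[\DE(A)]}h\ge n\,\PP(M=n)\,\E[Z_n]=c\,2^k\longrightarrow\infty\qquad\text{as }k\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
The quantity under the limits in \eqref{eq:lindeberg} equals $\E[\int_0^TA^\vep_t\one_{\{A^\vep_t>K\}}dt]$. In view of the equality in \eqref{eq:long} and Theorem~\ref{thm:main}(i), sufficiency follows from $W^\vep\le C$. For necessity, it is enough to show that $W^\vep$ is bounded below by a positive constant.

Let $X=\sigma^\top D$. By ellipticity, $|D|\le C|X|$, and $q$ is bounded away from zero along with $\|\beta\|_{2,1}$. By Lemma~\ref{lem:dynamics} and Young's inequality, the drift of $|X|^2$ satisfies
\[
2X^\top\Theta+\|\Gamma\|_F^2\ge q-C|X|\ge c-C|X|^2 .
\]
The diffusion coefficient of $|X|^2$ is bounded, so $\E_j[|X_{\tau_j+u}|^2]\ge cu-C\delta_j^2W^\vep_{\tau_j}$ for $0\le u<\delta_j$. Integrating over $u$ and dividing by $\delta_j^2$ gives $W^\vep\ge c/2-CTW^\vep$. Hence $W^\vep\ge c/(2+2CT)$.
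\end{proof}

\end{document}
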